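\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\ir}{\mathrm{ir}}
\newcommand{\iR}{\mathrm{iR}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\Blocks}{\mathcal{P}}
\newcommand{\Ev}{\mathrm{F}}
\newcommand{\Alw}{\mathrm{G}}
\newcommand{\LTLX}{\ensuremath{\mathbf{LTL}_{-\mathrm{X}}}}
\newcommand{\RuleR}{\ensuremath{\mathbf{R_k}}}
\newcommand{\RuleP}{\ensuremath{\mathbf{Part}^{\Blocks}_{\mathbf{k}}}}

\begin{document}

\title{A Short Soundness Proof for Assume-Guarantee Verification of Strategic Ability under Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Assume-Guarantee Verification under Fairness}
\institute{}
\maketitle

\begin{abstract}
Mikulski, Jamroga and Kurpiewski proposed two assume-guarantee rules for asynchronous agents with imperfect information, and stated that both are sound. Two-agent examples show that this is false under the printed definitions: the scheduler may starve a block of the coalition, or the neighborhood of that block. We prove that nothing else can go wrong. On traces that starve no block and no neighborhood, both rules are sound for all local next-free LTL objectives, with memoryless or perfect recall strategies. One short, direct construction covers both rules. Under the same fairness condition, the coalitional rule is complete for the one-block partition and maximal radius. Soundness needs no fairness for safety objectives and non-blocking strategies.
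\end{abstract}

%====================================================================
\section{Introduction}
%====================================================================

The state space of a multi-agent system grows exponentially with the number of agents, and the space of strategies grows faster still. It is therefore attractive to find strategies in small parts of the system and then run them together.

\smallskip\noindent\textbf{Assume-guarantee rules for strategies.}
Mikulski, Jamroga and Kurpiewski~\cite{MJK} give two rules for this purpose. The rule \RuleP\ splits a coalition into blocks. Each block must achieve its objective against a B\"uchi assumption, and the agents within distance $k$ of the block must guarantee that assumption. The rule \RuleR\ is the case of singleton blocks. The main result of~\cite{MJK} says that both rules are sound (Theorems~1 and~3 there), and that \RuleP\ is complete for a suitable partition and radius (Theorem~4 there).

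\smallskip\noindent\textbf{Contribution.}
The soundness statement cannot be proved exactly as printed, because it is false (Proposition~\ref{p:false}). The composition in~\cite{MJK} lets the scheduler ignore an enabled group of agents forever, while the premises may rely on the progress of that group. We add one hypothesis: the trace starves no block and no neighborhood of a block. Neither half of it can be dropped.

With this hypothesis, Theorem~\ref{t:sound} establishes soundness in the whole original scope: every partition and radius, B\"uchi assumptions, local next-free LTL objectives, and both types of recall. The proof has two steps. First, we run the assumption on the clock of the global trace. Second, we contract to a single step each interval in which neither the block nor the assumption changes state. The result is a local trace, to which the premise applies.

The argument in~\cite{MJK} treats individual agents by contradiction, and then handles blocks by regrouping agents and enlarging neighborhoods. It defers the properties of curtailments to a supplement. Here the two rules share one proof, neighborhoods stay fixed, and the definition of curtailment is unfolded once. Nothing from the supplement is used.

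We also show that the corrected rule is complete for the one-block partition and maximal radius (Theorem~\ref{t:complete}). Finally, the printed conclusion holds unchanged for safety objectives and non-blocking strategies (Corollary~\ref{c:safety}).

\smallskip\noindent\textbf{Structure of the paper.}
Sections~\ref{s:models}--\ref{s:assumptions} recall models, strategies and guarantees, and prove the two lemmas that we need. Section~\ref{s:rules} contains the counterexamples and the theorems. Section~\ref{s:conclusions} concludes.

\smallskip\noindent\textbf{Related Work.}
The definitions and rules are those of~\cite{MJK}, whose arXiv version we follow. That paper builds on the modules, guarantees and neighborhood rules of Lomuscio, Strulo, Walker and Wu~\cite{LSWW}. We make no claim about the rules of~\cite{LSWW}. Two ideas in our proofs come from~\cite{MJK}: taking the union of the local strategies, and using the environment as its own assumption for completeness.

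Describing all components over one sequence of valuations, with stuttering steps and weak fairness, is the approach of Abadi and Lamport~\cite{AL}. Stuttering invariance of next-free formulas is classical~\cite{Lamport,PW}. It is also well known that compositional proofs of progress often need fairness, see Cohen, Namjoshi and Sa'ar~\cite{CNS}. Bombardelli and Tonetta~\cite{BT} compose LTL properties of components that may be scheduled only finitely often. Jamroga, Penczek and Sidoruk~\cite{JPS} discuss how deadlocking strategies distort the semantics of ability, an effect that reappears in Remark~\ref{r:blocking}.

%====================================================================
\section{Models of Asynchronous MAS}\label{s:models}
%====================================================================

\subsection{Modules and Their Composition}

Variables range over a domain $D$, and $D^X$ is the set of valuations of $X$.

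\begin{definition}[Module~\cite{LSWW,MJK}]
A \emph{module} $M=(X,I,Q,T,\lambda,q_0)$ has disjoint finite sets $X$ of state variables and $I$ of input variables, a finite set of states $Q$, an initial state $q_0$, a labeling $\lambda:Q\to D^X$, and transitions $T\subseteq Q\times D^I\times Q$. Under each input, every state has a successor, and it has a self-loop only if it has no other successor. A \emph{trace} is an infinite sequence $q_0\alpha_0q_1\alpha_1\ldots$ that starts in the initial state and has $(q_t,\alpha_t,q_{t+1})\in T$ for all $t$.
\end{definition}

Superscripts indicate the module to which an object belongs. Let $M^j$, $j\in J$, be modules with pairwise disjoint state variables. Their \emph{composition} $M^J$, also written with the symbol $|$, has state variables $X^J=\bigcup_j X^j$ and inputs $I^J=(\bigcup_j I^j)\setminus X^J$. Its states are tuples, labeled by the union of the component labels, and it starts in the tuple of initial states.

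Say that component $j$ \emph{fires} in a step $(q,\alpha,r)$ if $(q^j,(\lambda(q)\cup\alpha)|_{I^j},r^j)\in T^j$. The transitions of $M^J$ are given by two conditions.
\begin{description}
\item[(C1)] A step with $q\neq r$ is a transition iff every component that changes state fires.
\item[(C2)] A step with $q=r$ is a transition iff every component fires.
\end{description}
This is Definition~3 of~\cite{MJK} in closed form. The rules there let each component take a transition or keep its state, which gives (C1). A self-loop is then pruned exactly when some component could change state, which gives (C2). The conditions are unaffected by grouping components. The empty composition is a single state with a self-loop.

\subsection{Runs and Fairness}

The projection of a trace to some of the components need not be a trace, since those components may idle while enabled. We therefore use a weaker notion.

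\begin{definition}[Run]
Let $v=v_0v_1\ldots$ be a sequence of valuations whose domain includes the variables of $M$. A \emph{run of $M$ along $v$} is a sequence of states $e_0e_1\ldots$, starting in the initial state, such that for every $t$:
\begin{itemize}
\item $\lambda(e_t)=v_t|_X$, and
\item $e_{t+1}=e_t$, or $M$ \emph{fires at $t$}, that is, $(e_t,v_t|_I,e_{t+1})\in T$.
\end{itemize}
The run is \emph{fair} if $M$ fires infinitely often. Self-loops count as firings.
\end{definition}

A trace $\sigma=q_0\alpha_0q_1\alpha_1\ldots$ of a composition has the \emph{valuations} $v_t=\lambda(q_t)\cup\alpha_t$. By (C1), its projection to any set $J$ of components is a run of $M^J$ along $v$. We call $\sigma$ \emph{fair to $J$} (or to $M^J$) if this run is fair. Otherwise $\sigma$ \emph{starves} $J$.

Thus $J$ is starved iff, from some point on, it always has a member that can change state, and yet no member does. Excluding this is weak fairness for the group $J$. It holds for all groups under any scheduler that is strongly fair to each agent.

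%====================================================================
\section{Strategies and Objectives}\label{s:logic}
%====================================================================

A \emph{system} $\Sys$ is a composition $M^1|\ldots|M^n$ in which each agent $j$ has a \emph{repertoire}. The repertoire assigns to every local state a nonempty family of \emph{choices}, each a nonempty set of transitions from that state.

\smallskip\noindent\textbf{Strategies.}
A perfect recall strategy ($\iR$) of agent $j$ maps every nonempty finite sequence of its local states to a choice at the last state, and ignores consecutive repetitions of states. It is memoryless ($\ir$) if it depends on the last state only. A strategy $s_C$ of a coalition $C$ consists of one strategy per member. A trace \emph{implements} $s_C$ if, whenever a member of $C$ changes state, its local transition belongs to the choice assigned to its local history.

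\smallskip\noindent\textbf{Semantics.}
Objectives are \LTLX\ formulas. They are built from tests on state variables by Boolean connectives and ``until,'' with $\Ev$ and $\Alw$ derived as usual. A trace satisfies an objective if its sequence of labels does. For $x\in\{\ir,\iR\}$, we write $\Sys\models_x\coop{C}\psi$ if $C$ has an $x$-strategy such that every trace implementing it satisfies $\psi$.

\begin{lemma}[Stuttering~\cite{Lamport,PW}]\label{l:stutter}
Let $f:\mathbb{N}\to\mathbb{N}$ be nondecreasing and onto. Then the words $w_0w_1\ldots$ and $w_{f(0)}w_{f(1)}\ldots$ satisfy the same \LTLX\ formulas.
\end{lemma}
\begin{proof}
By induction, a formula holds at position $f(t)$ of the first word iff it holds at position $t$ of the second. For ``until,'' note that $f$ maps $[t,\infty)$ onto $[f(t),\infty)$. Moreover, if $t'\geq t$ is least with $f(t')=m$, then $f$ maps $[t,t')$ onto $[f(t),m)$. Hence witnesses transfer in both directions. \qed
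\end{proof}

%====================================================================
\section{Assumptions on the Global Clock}\label{s:assumptions}
%====================================================================

An \emph{assumption} $A$ is a module with a set $F$ of accepting states. A trace or run of $A$, or of $M|A$, is \emph{accepting} if the state of $A$ lies in $F$ infinitely often. In $M|A\models_x\coop{C}\psi$, only accepting traces have to satisfy $\psi$.

The next definition is Definition~7 of~\cite{MJK}, with the curtailment written out.

\begin{definition}[Guarantee]\label{d:guarantee}
Let $X^A\subseteq X^M$ and $I^A\subseteq I^M$. We write $M\models A$ if, for every trace $r_0\beta_0r_1\beta_1\ldots$ of $M$, there are indices $0=c_0<c_1<\ldots$ and an accepting trace $b_0\delta_0b_1\delta_1\ldots$ of $A$ such that, for all $m$,
\[
\lambda^A(b_m)=\lambda^M(r_l)|_{X^A}\ \text{ for } c_m\leq l<c_{m+1},
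\qquad
\delta_m=\beta_{c_{m+1}-1}|_{I^A}.
\]
\end{definition}

We use guarantees only through the following consequence.

\begin{lemma}\label{l:clock}
If $M\models A$ and $M$ has a fair run along $v$, then $A$ has a fair accepting run along $v$.
\end{lemma}
\begin{proof}
Let $t_0<t_1<\ldots$ be the times at which $M$ fires, and put $t_{-1}=-1$. The run has a constant state $r_l$ on the interval $(t_{l-1},t_l]$. With the inputs $\beta_l=v_{t_l}|_{I^M}$, these states form a trace of $M$. Take $c_m$, $b_m$ and $\delta_m$ from Definition~\ref{d:guarantee}. Put $d_m=t_{c_{m+1}-1}$ for $m\geq-1$, and
\[
a_t=b_m \qquad\text{for } d_{m-1}<t\leq d_m .
\]
At such a time $t$, the state of $M$ is some $r_l$ with $c_m\leq l<c_{m+1}$, so $\lambda^A(a_t)=v_t|_{X^A}$. Since $\delta_m=v_{d_m}|_{I^A}$, the assumption fires at $d_0,d_1,\ldots$, and it keeps its state at all other times. So $a_0a_1\ldots$ is a fair run. It is accepting because it visits $b_0,b_1,\ldots$ in turn. \qed
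\end{proof}

%====================================================================
\section{Assume-Guarantee Reasoning under Fairness}\label{s:rules}
%====================================================================

\subsection{The Rules}\label{s:setting}

Two agents are \emph{adjacent} if one has a state variable of the other as an input. For a set of agents $P$ and $k\geq1$, the \emph{neighborhood} $N^P_k$ consists of the agents outside $P$ at distance at most $k$ from $P$. Their composition is denoted by $\mathit{Comp}^P_k$.

Fix a coalition $C$, objectives $\psi_j$ for $j\in C$, a partition $\Blocks$ of $C$ into \emph{blocks}, and an assumption $A_P$ for each block $P$. Write $\psi_P=\bigwedge_{j\in P}\psi_j$, and similarly $\psi_C$. With repertoires left implicit, the rule of~\cite{MJK} is
\[
\RuleP\qquad
\frac{\forall_{P\in\Blocks}\ \ M^P|A_P\models_x\coop{P}\psi_P
\qquad\quad
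\forall_{P\in\Blocks}\ \ \mathit{Comp}^P_k\models A_P}
{\Sys\models_x\coop{C}\psi_C}\,.
\]
The rule \RuleR\ is the instance in which all blocks are singletons.

We keep two conventions that are implicit in~\cite{MJK}. First, objectives are \emph{local}: $\psi_P$ tests only state variables of $M^P|A_P$, so that the first premise makes sense. Second, every input of a coalition member is a state variable of some agent. The definition of implementation in~\cite{MJK} requires this, as it reads those inputs from the global state.

In the two examples below, $D=\{0,1\}$ and $C=\{1\}$, and $N^{\{1\}}_k=\{2\}$ for all $k\geq1$. The only choice at each state is the set of all its outgoing transitions. Hence agent~1 has a single strategy, and every trace implements it. States are identified with their labels, and all variables start at $0$.

\begin{example}[A starved block]\label{e:block}
Agent~1 has a state variable $u$ and an input $y$. Under every input, it moves from $u=0$ to $u=1$ and loops there. Agent~2 has state variables $y,z$ and no inputs. It keeps $y=0$ and flips $z$ in every transition. Let $A$ have no inputs and one accepting state, labeled $y=0$, with a self-loop. Then $M^2\models A$.

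By (C2), the initial state of $M^1|A$ has no self-loop, so $M^1|A\models_x\coop{1}\Ev(u=1)$. By (C1), however, $\Sys$ has a trace in which only agent~2 moves. This trace violates $\Ev(u=1)$. It is fair to the neighborhood and starves the block.
\end{example}

\begin{example}[A starved neighborhood]\label{e:neighborhood}
Now agent~1 flips $u$ when $y=0$ and loops when $y=1$. Agent~2 has the single variable $y$. It moves from $y=0$ to $y=1$ and loops there. Let $A$ be $M^2$ with the state $y=1$ as the only accepting one. The unique trace of $M^2$ is accepting, so $M^2\models A$.

On an accepting trace of $M^1|A$, the value of $u$ is eventually constant. Hence $M^1|A\models_x\coop{1}\psi$ for $\psi=\Ev\Alw(u=0)\lor\Ev\Alw(u=1)$. But $\Sys$ has a trace in which only agent~1 moves, and this trace violates $\psi$. It is fair to the block and starves the neighborhood.
\end{example}

\begin{proposition}\label{p:false}
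As printed, \RuleR\ and \RuleP\ are unsound for every $k\geq1$ and both strategy types. They remain unsound if the conclusion is restricted only to traces fair to the blocks, or only to traces fair to the neighborhoods.
\end{proposition}
\begin{proof}
In Examples~\ref{e:block} and~\ref{e:neighborhood} the premises hold, and the traces exhibited there refute the respective conclusions. \qed
\end{proof}

The step that fails in the proof of Theorem~1 of~\cite{MJK} is the passage from a global trace to an accepting trace of the agent composed with its assumption.

\subsection{Soundness}

Call a trace of $\Sys$ \emph{fair} if it is fair to $P$ and to $N^P_k$ for every block $P$. Call a trace of $M^P|A_P$ \emph{fair} if it is fair to $M^P$ and to $A_P$. Hypothesis~(1) below concerns only fair traces, so it follows from the printed first premise. Hypothesis~(2) is the printed second premise.

\begin{theorem}[Soundness on fair traces]\label{t:sound}
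In the setting of Section~\ref{s:setting}, let $x\in\{\ir,\iR\}$ and $k\geq1$. Suppose that for every block $P$:
\begin{enumerate}
\item[(1)] $P$ has an $x$-strategy $s_P$ such that every fair accepting trace of $M^P|A_P$ implementing $s_P$ satisfies $\psi_P$;
\item[(2)] $\mathit{Comp}^P_k\models A_P$.
\end{enumerate}
Let $s_C$ be the $x$-strategy of $C$ formed by all the $s_P$. Then every fair trace of $\Sys$ implementing $s_C$ satisfies $\psi_C$.
\end{theorem}

\begin{proof}
Let $\sigma$ be such a trace, with valuations $v$. Fix a block $P$ and write $A=A_P$. The projection $p_0p_1\ldots$ of $\sigma$ to $P$ is a fair run of $M^P$ along $v$. Lemma~\ref{l:clock}, applied to the projection to $N^P_k$, gives a fair accepting run $a_0a_1\ldots$ of $A$ along $v$. Every input of $M^P$ is a state variable of $\mathit{Comp}^P_k$, whereas every input of $A$ is an input of $\mathit{Comp}^P_k$. Hence $I^P\cap I^A=\varnothing$.

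Call a maximal interval of time on which $(p_t,a_t)$ is constant a \emph{phase}. We turn each phase, with value $(p,a)$, into one step of $M^P|A$. The step leads from $(p,a)$ to the value of the next phase, or to $(p,a)$ itself if the phase is infinite.

To define its input, pick an instant of the phase for each of $M^P$ and $A$. Take the instant at which that module changes state; failing that, one at which it fires; failing that, any instant. Give each module the input it has at its own instant. The two inputs have disjoint domains and agree with the label of $(p,a)$, so they combine into an input of $M^P|A$. By this choice,
\begin{equation}\tag{$*$}
\text{a module that fires during the phase also fires in the step.}
\end{equation}
If the phase is finite, the step is thus a transition by (C1). If it is infinite, both modules fire during it by fairness, and the step is a transition by (C2).

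Concatenate these steps, repeating the last one forever if there is an infinite phase. We obtain a trace $\rho$ of $M^P|A$, which is fair by $(*)$. The sequence $(p_t,a_t)$ arises from the states of $\rho$ by finite repetitions, so $\rho$ is accepting. Whenever a member of $P$ changes state in $\rho$, it takes the same local transition as in $\sigma$, after the same local history up to repetitions. So $\rho$ implements $s_P$.

By (1), $\rho$ satisfies $\psi_P$. The label of $(p_t,a_t)$ is $v_t|_{X^P\cup X^A}$, so $\sigma$ satisfies $\psi_P$ by Lemma~\ref{l:stutter}. This holds for every block. \qed
\end{proof}

\begin{remark}[Enlarging neighborhoods]
The proof of Theorem~3 in~\cite{MJK}, like Proposition~1 there, transfers a guarantee to a larger group of agents. This also fails under the printed definitions. Add to Example~\ref{e:neighborhood} an agent~3 that has input $y$ and always flips its own variable. Then $\mathit{Comp}^{\{1\}}_2=M^2|M^3$ has a trace with $y=0$ throughout, so it does not guarantee $A$. The proof above involves no such transfer.
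\end{remark}

\subsection{Completeness}

The corrected rule is complete in the same limited sense as in~\cite{MJK}, and with the same choice of assumption.

\begin{theorem}[Completeness for one block]\label{t:complete}
Let $\Blocks=\{C\}$ and $k=n$, and let each $\psi_j$ test only state and input variables of agent $j$. Suppose that $\psi_C$ holds on every fair trace of $\Sys$ implementing some fixed $x$-strategy $s_C$. Then there is an assumption $A_C$ satisfying (1) and~(2). The statement remains true if ``fair'' is deleted both here and in~(1).
\end{theorem}
\begin{proof}
Let $A_C$ be $\mathit{Comp}^C_n$ with all states accepting. Then (2) holds with $c_m=m$, and $\psi_C$ is local. Let $\rho$ be a trace of $M^C|A_C$ implementing $s_C$. No agent outside $C\cup N^C_n$ is adjacent to one inside. Since successors always exist, the outside agents have a joint trace that agrees with $\rho$ on any shared inputs.

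By (C1) and (C2), the two traces run in lockstep form a trace of $\Sys$. It implements $s_C$, and it is fair if $\rho$ is. It also agrees with $\rho$ on the variables of $\psi_C$. Both claims follow. \qed
\end{proof}

\subsection{Safety Objectives without Fairness}

An objective is a \emph{safety} objective if every word violating it has a \emph{bad prefix}, that is, a finite prefix all of whose extensions violate it. A strategy is \emph{non-blocking} if, for every member, history and input, the assigned choice contains a state-changing transition under that input whenever the member's module has one at its current state.

\begin{corollary}\label{c:safety}
Under the hypotheses of Theorem~\ref{t:sound}, suppose that $\psi_C$ is a safety objective and every $s_P$ is non-blocking. Then $\Sys\models_x\coop{C}\psi_C$, with no restriction on traces.
\end{corollary}
\begin{proof}
Take a finite prefix of a trace implementing $s_C$. Continue it by letting all agents fire in every step, with the members of $C$ following $s_C$. This is possible because $s_C$ is non-blocking and strategies do not constrain self-loops. The resulting trace is fair, so it satisfies $\psi_C$ by Theorem~\ref{t:sound}. Hence no trace implementing $s_C$ has a bad prefix. \qed
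\end{proof}

\begin{remark}[Blocking strategies]\label{r:blocking}
The same construction shows that a non-blocking strategy always has fair outcomes. A blocking strategy may have no fair outcome, or no outcome at all, and then it succeeds vacuously (cf.~\cite{JPS}).

For this reason the corollary needs its hypothesis on strategies. In Example~\ref{e:block}, let agent~1 flip $u$ under every input, but let its only choice at $u=1$ contain just the transition with input $y=1$. No trace of $M^1|A$ implements its strategy, so $M^1|A\models_x\coop{1}\Alw(u=0)$. In $\Sys$, agent~1 can move to $u=1$, after which agent~2 can move forever.
\end{remark}

%====================================================================
\section{Conclusions}\label{s:conclusions}
%====================================================================

The rules of~\cite{MJK} are unsound as printed, but they can fail only on traces that starve a block or its neighborhood. On all other traces, soundness follows by placing the assumption on the global clock and contracting phases. The local verification tasks need no change. For safety objectives and non-blocking strategies, the conclusion needs no change either. In the remaining cases, a user of the rules should either assume the fairness condition or verify it for the strategies found.

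\end{document}
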